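# On the functions that small ReLU networks interpolate exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with $O(\log n)$ weights can interpolate a polynomial, an exponential or a cosine exactly at $n+1$ equispaced points. The known constructions exploit identities between shifted copies of the function. We ask whether such identities are necessary, and we show that they are, for every architecture and for arbitrary real weights. Let $f$ be real analytic. If $f(x+mh)$ is a fixed rational function of $f(x),\dots,f(x+(m-1)h)$ for some $m$, then on almost every interval $O(n^{1-\delta})$ weights suffice, with $\delta>0$. Otherwise, on almost every interval and for every $n$, at least $(n+1)/\log_2(n+2)$ weights are needed. No function lies in between. If neurons may also take reciprocals, the gap is between $\log n$ and $\sqrt n$. We also determine on which side each solution of a linear differential equation with polynomial coefficients lies. The Gaussian needs $\Theta(\log n)$ weights, whereas its primitive needs at least one weight per point.

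## 1 Introduction

Depth allows a small ReLU network to have very many linear pieces [1]. The standard use of this fact is a network of size $O(L)$ that equals the piecewise linear interpolant of $x^2$ on $n=2^L$ equal subintervals [2]. Huybrechs [3] reads that network as a recursive algorithm, which folds the interval and then unfolds the function values. He obtains similar networks for monomials, exponentials and trigonometric functions. With a suitable initialization, they too are exact at all nodes of a dyadic grid.

Each of these algorithms starts from a known identity between a function and its shifts. It is left open in [3] how exceptional the examples are. Approximation rates say little about this, since every analytic function can be approximated to accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ weights [4]. We look at exactness instead. Which analytic functions can a network interpolate on an equispaced grid with far fewer weights than there are nodes? And must a shift identity lie behind every such network?

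### 1.1 Shift relations

Throughout, $f$ is real analytic on an open interval $I$. We write $f_k=f(x+kh)$ and regard this as a function of both $x$ and $h$.

**Definition 1.1.** The function $f$ has a *shift relation* if $P(f_0,\dots,f_m)\equiv0$ for some $m$ and some nonzero polynomial $P$ over $\mathbb Q$. It has a *rational shift relation* if, for some $m$,
$$
f_m=\frac{P(f_0,\dots,f_{m-1})}{Q(f_0,\dots,f_{m-1})}, \tag{1}
$$
with polynomials $P,Q$ over $\mathbb Q$ and a denominator that does not vanish identically.

For example, $1/x$, $\cos x$ and $e^{-x^2}$ satisfy, respectively,
$$
f_2=\frac{f_0f_1}{2f_0-f_1},\qquad f_3=\frac{f_2(f_0+f_2)}{f_1}-f_1,\qquad f_3=\frac{f_0f_2^3}{f_1^3}.
$$
The square root has the shift relation $f_2^2=2f_1^2-f_0^2$. We will see that it has no rational one.

### 1.2 Structure of the paper and results

The main result is Theorem 2.5. It states that rational shift relations characterize the functions for which networks save a power of $n$, on almost every interval. Its proof and its consequences are organized as follows:

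- in §2 we fix the model, construct logarithmic-size networks for functions such as $e^{-x^2}$ and $\cos(x^2)$, and state the theorem;
- in §3 we show that a function without a rational shift relation needs at least $(n+1)/\log_2(n+2)$ weights;
- in §4 we turn any rational shift relation into a recursive algorithm, and compile it to a ReLU network of size $O(n^{1-\delta})$ by means of fast matrix multiplication;
- in §5 we apply the criterion to classical special functions.

### 1.3 Related work

Linear recursions on dyadic grids have exact ReLU realizations of logarithmic size [3, 5, 6]. These results give sufficient conditions. The closest necessary conditions we know of concern particular architectures. He, Li and Xu [7] treat sums of sawtooth functions, and Huang and Zhang [8] treat geometrically weighted sums of iterates of one piecewise linear map. In both cases the sufficiently smooth outputs are quadratic. Our condition is both necessary and sufficient, and it applies to all architectures.

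Krishnan and Mossel [9] bound the dimension over $\mathbb Q$ of the span of a network's outputs in order to separate depths. That bound is exponential in the depth. We count products of outputs instead, a technique due to Shoup and Smolensky [10].

Our constructions use the standard multiplication by binary digits [11], and a splitting into even and odd nodes in the spirit of [12]. In §4 we use Montgomery's simultaneous inversion [13] and Coppersmith's rectangular matrix multiplication [14]. The use of the latter for batch evaluation is familiar from Williams [15].

Algebraic relations among shifts of solutions of linear differential equations are studied by Di Vizio, Hardouin and Wibmer [16], in particular for first-order equations and almost simple Galois groups. Our argument in §5 combines that point of view with a theorem of Schäfke and Singer [17], which Arreche and Singer [18] have also used to constrain Galois groups.

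## 2 Neural networks for exact interpolation

### 2.1 Networks and their size

A *ReLU network* is a finite sequence of neurons. Each neuron applies $\operatorname{ReLU}(t)=\max(0,t)$ to an affine combination of the inputs and of earlier neurons. An output is one more such affine combination. Thus, skipping connections are allowed and the depth is arbitrary. The *size* is the number of nonzero weights and biases, which may be any real numbers.

In an *extended network*, a neuron may apply $t\mapsto1/t$ instead of ReLU. Its argument must be nonzero at all inputs under consideration.

For $[a,b]\subset I$ with $a<b$, put
$$
y_k=f\Big(a+k\,\frac{b-a}{n}\Big),\qquad k=0,\dots,n.
$$
Let $W_n$ be the least size of a ReLU network $\mathcal N$ with $\mathcal N(k)=y_k$ for all $k$. Let $W_n^*$ be the same quantity for extended networks. Using the original variable $x$ as input, rather than $k$, changes these numbers by a factor of at most two. A network of the form $y_0+\sum_{j<n}c_j\operatorname{ReLU}(t-j)$ shows that
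$$
W_n^*\le W_n\le 3n .
$$

### 2.2 Conditional branching on a grid

An intermediate affine combination $y$ can be stored as the pair $\operatorname{ReLU}(\pm y)$. Doing so throughout a network multiplies its size by at most four. Complex numbers are stored as pairs of real numbers.

On a finite grid, every intermediate quantity $y$ satisfies a bound $|y|\le M$. For a bit $\beta\in\{0,1\}$, and for integers $k$ and $s$, we have
$$
\beta y=\operatorname{ReLU}\big(y+M(2\beta-1)\big)-M\beta,\qquad 
\mathbf 1_{k\ge s}=\operatorname{ReLU}(k-s+1)-\operatorname{ReLU}(k-s).
$$
Hence a choice between two computed numbers costs $O(1)$ weights. Extracting the digits of $k=\sum_{l<L}\beta_l2^l$ costs $O(L)$. Selecting entry $j$ from a list of length $J$ costs $O(J)$.

An extended network can also multiply two computed numbers with $O(1)$ weights. Indeed,
$$
t^2=\Big(\frac1t-\frac1{t+1}\Big)^{-1}-t,\qquad t>0.
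$$
Other squares follow by adding a large constant to $t$, and products follow by polarization.

### 2.3 A special case: exponentials of polynomials

Consider functions of the form
$$
f(x)=\sum_{i=1}^p r_i(x)\,e^{q_i(x)},\qquad q_i\in\mathbb C[x]. \tag{2}
$$
The univariate examples of [3] have polynomial $r_i$ and $q_i$ of degree at most one. The restriction on the degree is not needed.

**Proposition 2.1.** *If the $r_i$ are polynomials and $f$ is not affine, then $W_n=\Theta(\log n)$ on every interval.*

*Proof.* Given the digits of $k$, we can multiply a computed number $y$ by $k$ using $ky=\sum_l2^l\beta_ly$. We can multiply it by $\lambda^k$, for a constant $\lambda$, using the updates
$$
y\leftarrow y+\beta_l(\lambda^{2^l}-1)y.
$$
Both operations cost $O(1)$ per digit. The first yields the integers $k^2,k^3,\dots$ up to any fixed degree, and these have $O(\log n)$ digits. The second, applied with the digits of $k^d$, multiplies by $e^{ck^d}$. After substituting $x=a+k(b-a)/n$, we can therefore multiply any computed number by (2) at cost $O(\log n)$.

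Conversely, a network of size $W$ has at most $2^W$ affine pieces. Since $f''$ has finitely many zeros in $[a,b]$, a line meets the graph of $f$ there in a bounded number of points. Hence $n=O(2^W)$. ∎

### 2.4 Folding and unfolding between the nodes

So far the network is unconstrained between the nodes. A folding argument shows that we may require it to be linear there.

**Lemma 2.2.** *If a ReLU network $\mathcal N$ has size $W$, then the piecewise linear interpolant of $\mathcal N(0),\dots,\mathcal N(n)$ is realized on $[0,n]$ by a ReLU network of size $O(W+\log n)$.*

*Proof.* Let $\varphi_k(t)=\max(0,1-|t-k|)$ for $k\in\mathbb Z$, so that $\sum_k\varphi_k=1$ and $\sum_kk\varphi_k=t$. Put
$$
u=\sum_{k\text{ even}}\varphi_k,\qquad v=\sum_{k\text{ even}}k\varphi_k .
$$
For an integer pivot $s$, let $\tau=s-|t-s|$. Then $u(t)=u(\tau)$, and $v(t)=2su(\tau)-v(\tau)$ if $t>s$. Since $\varphi_k(\tau)=0$ for $k>s$,
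$$
0\le su(\tau)-v(\tau)\le\sum_k(s-k)\varphi_k(\tau)=|t-s|.
$$
Both branches are therefore given by
$$
v(t)=v(\tau)+2\min\big(su(\tau)-v(\tau),\ \operatorname{ReLU}(t-s)\big).
$$
The pivots $2^{L-1},\dots,2,1$ fold $[0,2^L]$ onto $[0,1]$, where $u=1-t$ and $v=0$. Thus $u$ and $v$ cost $O(\log n)$ weights.

Replace each bias of $\mathcal N$ by an equal weight on a second input. The resulting network satisfies $\widetilde{\mathcal N}(\lambda k,\lambda)=\lambda\mathcal N(k)$ for $\lambda\ge0$. At any point, at most one even and one odd hat function are nonzero. Hence
$$
\widetilde{\mathcal N}(v,u)+\widetilde{\mathcal N}(t-v,1-u)=\sum_k\mathcal N(k)\varphi_k(t).\qquad∎
$$

### 2.5 The general case: a gap

We regard the $f_k$ as elements of the field of quotients of complex-valued analytic functions of $(x,h)$ defined near $I\times\{0\}$. The substitution $S:(x,h)\mapsto(x+h,h)$ is an automorphism of this field, and it sends $f_k$ to $f_{k+1}$. Put
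$$
K_{-1}=\mathbb Q,\qquad K_n=\mathbb Q(f_0,\dots,f_n),\qquad K=\bigcup_nK_n .
$$

**Lemma 2.3.** *The function $f$ has a shift relation if and only if $K$ has finite transcendence degree over $\mathbb Q$. It has a rational shift relation if and only if $K$ lies in a finitely generated field. In that case $K=K_{m-1}$, with $m$ as in (1).*

*Proof.* Suppose that $f_m$ is algebraic over $K_{m-1}$, or lies in it. Applying powers of $S$ shows that $f_k$ has the same property with respect to $K_{k-1}$ for all $k\ge m$. This gives the forward implications and the last statement. The first converse is immediate. For the second, a subfield of a finitely generated field is finitely generated, so the chain $K_n$ becomes stationary. ∎

In particular, allowing real coefficients in Definition 1.1 would change nothing, and neither would shrinking $I$. Functions with rational shift relations are closed under sums, products and quotients.

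On a particular grid the values of $f$ may satisfy accidental relations. For instance, $g(x)\sin(\pi nx)$ vanishes at the points $k/n$, whatever $g$ is. We exclude such accidents.

**Definition 2.4.** An interval $[a,b]\subset I$ is *generic* if, for every $n\ge1$ and every polynomial $P$ over $\mathbb Q$, the equality $P(y_0,\dots,y_n)=0$ implies $P(f_0,\dots,f_n)\equiv0$.

Almost every interval is generic, because the exceptional pairs $(a,b)$ lie in the zero sets of countably many nonzero analytic functions on $I\times I$. An identity among $f_0,\dots,f_n$ holds on the whole convex set where $x$ and $x+nh$ lie in $I$. For a generic interval, evaluation therefore defines an embedding of fields
$$
\iota:K_n\to\mathbb R,\qquad \iota(f_k)=y_k. \tag{3}
$$

**Theorem 2.5.** *Let $f$ be real analytic. The following statements hold on every generic interval and for every $n\ge2$.*

1. *If $f$ has a rational shift relation, then*
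$$
W_n\le Cn^{1-\delta}\qquad\text{and}\qquad W_n^*\le C\log n,
$$
*where $C$ and $\delta>0$ depend only on $f$.*

2. *If $f$ has no rational shift relation, then*
$$
W_n\ge\frac{n+1}{\log_2(n+2)}\qquad\text{and}\qquad W_n^*\ge\sqrt{n+1}-\log_2(n+2).
$$

3. *If $f$ has no shift relation at all, then $W_n\ge W_n^*\ge n+1$.*

A small saving thus forces a large one. Suppose that $W_n<(n+1)/\log_2(n+2)$ for a single $n$, on a set of intervals of positive measure. Then $f$ satisfies an identity (1), and $W_n=O(n^{1-\delta})$ on almost every interval.

## 3 Small networks require shift relations

Call a value $y_k$ *new* if $y_k\notin\mathbb Q(y_0,\dots,y_{k-1})$. A small network cannot produce many new values.

**Lemma 3.1.** *Suppose that $r\ge1$ of the numbers $y_0,\dots,y_n$ are new, and that a network of size $W$ interpolates them. For a ReLU network, $W\ge r/\log_2(r+1)$. For an extended network, $W\ge\sqrt r-\log_2(r+1)$.*

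*Proof.* Let $\mathcal I$ be the set of indices of new values. The $2^r$ products $\prod_{k\in T}y_k$, with $T\subset\mathcal I$, are linearly independent over $\mathbb Q$. Indeed, let $k=\max\mathcal I$. A linear relation has the form $\alpha+\beta y_k=0$, where $\alpha$ and $\beta$ are combinations of products of earlier new values. Since $y_k$ is new, $\alpha=\beta=0$, and induction applies.

Let $w^*\in\mathbb R^W$ list the nonzero parameters of the network. For the input $k$, replace each ReLU by the identity or by zero, according to the branch it takes. Then regard the parameters as variables $w$.

For a ReLU network, the output becomes a sum over paths, and a path uses each parameter at most once. Hence $y_k=P_k(w^*)$, where $P_k\in\mathbb Z[w]$ has degree at most one in each variable. The polynomials $\prod_{k\in T}P_k$ have degree at most $r$ in each variable. They are linearly independent over $\mathbb Q$, because their values at $w^*$ are. Therefore $2^r\le(r+1)^W$.

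For an extended network, discard unused neurons, so that at most $W$ remain. We claim that the input and the first $j$ neurons are fractions over a common denominator that is nonzero at $w^*$, with all numerators and the denominator of degree at most $2^j-1$ in $\mathbb Z[w]$. This holds for $j=0$. The next affine combination has a numerator of degree at most $2^j$. Taking its reciprocal multiplies the common denominator by this numerator, and all degrees remain at most $2^{j+1}-1$. This proves the claim.

It follows that $y_k=P_k(w^*)/Q_k(w^*)$, with degrees at most $2^W$. The polynomials $\prod_{k\in T}P_k\prod_{k\in\mathcal I\setminus T}Q_k$ are again linearly independent. Thus $2^r\le(r2^W+1)^W$, which gives $r\le(W+\log_2(r+1))^2$. ∎

*Proof of Theorem 2.5, parts 2 and 3.* If there is no rational shift relation, then $f_k\notin K_{k-1}$ for every $k$. By (3), all $n+1$ values are new, and Lemma 3.1 applies. If there is no shift relation, then $y_0,\dots,y_n$ are algebraically independent. They lie in $\mathbb Q(w^*)$, whose transcendence degree is at most $W$. ∎

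## 4 Compiling a shift relation

The converse requires more work. A relation (1) involves products and quotients of computed numbers, and these are not piecewise linear operations.

### 4.1 A special case: polynomial denominators

We first remove a division. One stored reciprocal can serve a whole block of nodes.

**Proposition 4.1.** *If $f$ has the form (2) with rational functions $r_i$, then $W_n=O(\sqrt{n\log n})$ on every interval.*

*Proof.* Write $y_k=g(k)/Q(k)$, where $Q$ is a polynomial of bounded degree and $g$ has the form (2) with polynomial coefficients. Let $B$ be a power of two, and write $k=jB+i$ with $0\le i<B$. Then
$$
y_k=c_j\,g(k)\prod_{i'\ne i}Q(jB+i'),\qquad c_j=\prod_{i'=0}^{B-1}Q(jB+i')^{-1}.
$$
Looking up $c_j$ costs $O(n/B)$. By the proof of Proposition 2.1, multiplying by each other factor, or skipping it, costs $O(\log n)$. A bounded number of blocks contain a zero of $Q$, and we store their values in a table of size $O(B)$. Now take $B$ of order $\sqrt{n/\log n}$. ∎

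### 4.2 A recursion on nested grids

For the rest of this section we assume (1), with $m\ge2$, and we fix a generic interval. We may assume that $n\ge m$, so that $\iota$ is defined on $K=K_{m-1}$. Put
$$
z(x,h)=(f_0,\dots,f_{m-1}).
$$
For $\beta\in\{0,1\}$, the vector $z(x+\beta h,2h)=(f_\beta,f_{\beta+2},\dots)$ holds the first $m$ values on the even or the odd subgrid. Its entries lie in $K$, so they are rational functions of $z(x,h)$.

We clear denominators and homogenize. This gives two maps $R_0$ and $R_1$, each consisting of $m+1$ homogeneous polynomials over $\mathbb Q$, such that
$$
R_\beta\big(1,z(x,h)\big)=\lambda_\beta\cdot\big(1,z(x+\beta h,2h)\big),\qquad 0\ne\lambda_\beta\in K. \tag{4}
$$
Multiplying by powers of the first variable, we may assume that all these polynomials have the same degree $2^c$, with an integer $c\ge1$.

For integers $i,l\ge0$, the substitution $(x,h)\mapsto(x+ih,2^lh)$ maps $K$ injectively into itself. Induction with (4) therefore gives, for $k=\sum_{l<L}\beta_l2^l$,
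$$
R_{\beta_{L-1}}\circ\dots\circ R_{\beta_0}\big(1,z(x,h)\big)=\Lambda\cdot\big(1,z(x+kh,2^Lh)\big) \tag{5}
$$
with some nonzero $\Lambda\in K$. The second entry of this vector divided by the first is $f_k$. Applying $\iota$ shows that Algorithm 1 returns $y_k$ and does not divide by zero.

```julia
# Start with v = (1, y_0, ..., y_{m-1}) and 2^L > n.
function node_value(k, v, L)
    if L == 0
        return v[2] / v[1]
    elseif iseven(k)
        return node_value(div(k,2), R0(v), L-1)
    else
        return node_value(div(k,2), R1(v), L-1)
    end
end
```
*Algorithm 1: Recursive evaluation at node $k$ from the first $m$ samples.*

By §2.2, each call costs $O(1)$ weights in an extended network. This proves that $W_n^*\le C\log n$.

### 4.3 Multiplying a vector by a table entry

A ReLU network can multiply a computed number by the $j$-th of $J$ stored constants with $O(J)$ weights. Repeating this for a vector of length $M$ costs $O(JM)$, which is too much for our purposes. Fast matrix multiplication essentially removes the factor $M$.

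We use the following theorem of Coppersmith [14]: an $s\times s$ matrix can be multiplied by an $s\times\lfloor s^{0.172}\rfloor$ matrix by a bilinear algorithm with $O(s^2\log^2s)$ multiplications.

**Lemma 4.2.** *Fix $\varepsilon>0$. Let $\theta_0,\dots,\theta_{J-1}\in\mathbb R$ and $M\le J^{1/12}$. On any finite subset of $\{0,\dots,J-1\}\times\mathbb R^M$, the map $(j,y)\mapsto\theta_jy$ is realized by a ReLU network of size at most $C_\varepsilon J^{1+\varepsilon}$.*

*Proof.* Fix a large power of two $s$, and put $\mu=\lceil s^{1/6}\rceil$. By Coppersmith's theorem, the product of an $s\times s$ matrix $\Theta$ and an $s\times\mu$ matrix $Y$ can be written as
$$
\operatorname{vec}(\Theta Y)=U\big((X\operatorname{vec}\Theta)\odot(V\operatorname{vec}Y)\big).
$$
Here $U,V,X$ are fixed matrices, and $\odot$ is the entrywise product of vectors of length $\rho$, with $s\mu\le\rho\le s^{2+\varepsilon}$. The Kronecker powers $U^{\otimes t},V^{\otimes t},X^{\otimes t}$ give the same formula for matrices of dimensions $s^t\times s^t$ and $s^t\times\mu^t$.

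Take $t$ minimal with $s^{2t}\ge J$. Then $M\le\mu^t$. Write $j=j_1s^t+j_2$ with $0\le j_2<s^t$, and put $\Theta_{j_1j_2}=\theta_j$, padding with zeros. The network forms the matrix $Y$ that has $y$ in row $j_2$ and zeros elsewhere. Row $j_1$ of $\Theta Y$ is then $\theta_jy$. Forming $Y$ and selecting this row cost $O(s^t\mu^t)=O(J)$ weights.

The matrix $\Theta$ is constant, so the entries of $X^{\otimes t}\operatorname{vec}\Theta$ are simply $\rho^t$ weights. Each of $U^{\otimes t}$ and $V^{\otimes t}$ is a product of $t$ matrices that act on one tensor factor and have at most $\rho^{t+1}$ nonzero entries. Hence $Y\mapsto\Theta Y$ costs $O((t+1)\rho^t)=O(J^{1+\varepsilon})$ weights. ∎

### 4.4 The general case

We now store the state $z$ once per block, and recover the values inside the block by polynomial evaluation.

*Proof of Theorem 2.5, part 1.* It remains to bound $W_n$, and we may assume that $n$ is large. Put
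$$
\delta=\frac1{48(m+1)(c+1)}.
$$
Let $B$ be the power of two with $\tfrac12n^{2\delta}<B\le n^{2\delta}$, and let $J=\lceil(n+1)/B\rceil$.

By (5) with $2^L=B$, we have $f_i=A_i(z)/Q_i(z)$ for $0\le i<B$. Here $A_i$ and $Q_i$ are polynomials over $\mathbb Q$ of degree at most $B^c$, and $Q_i(z)\ne0$. Put $z_j=\iota(S^{jB}z)\in\mathbb R^m$ for $0\le j<J$. Since $\iota\circ S^{jB}$ is an embedding of $K$, all $Q_i(z_j)$ are nonzero. Define
$$
\theta_j=\Big(z_j,\ \prod_{i=0}^{B-1}Q_i(z_j)^{-1}\Big)\in\mathbb R^{m+1},\qquad 
P_i(Z,T)=T\,A_i(Z)\prod_{i'\ne i}Q_{i'}(Z).
$$
Then
$$
y_{jB+i}=P_i(\theta_j)\qquad\text{whenever } jB+i\le n.
$$

Each $P_i$ has degree less than $D=2B^{c+1}$ in each variable. The number of monomials with these degrees is $M=D^{m+1}=O(n^{1/24})$. Since $J\ge n^{23/24}$, we have $M\le J^{1/12}$ for large $n$.

The network first extracts $j$ and $i$ from $k=jB+i$. It then builds all $M$ monomials in $\theta_j$, starting from the vector $(1)$. For each coordinate $\nu$ and each $0\le l<\log_2D$, it multiplies the current vector by the table entry $\theta_{j,\nu}^{2^l}$ and appends the result. This takes $\log_2M$ applications of Lemma 4.2, in which we choose $\varepsilon=\delta$.

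Finally, one affine layer with at most $BM$ weights evaluates all the $P_i$, and the network selects the right one. The total size is
$$
O\big(J^{1+\delta}\log n+BM\big)=O\big(n^{1-\delta-2\delta^2}\log n+n^{1/12}\big)=O(n^{1-\delta}).
$$
None of the constants depends on the interval. ∎

## 5 Shift relations through examples

### 5.1 Two necessary conditions

**Proposition 5.1.** *A function with a shift relation satisfies an algebraic differential equation. A function with a rational shift relation extends meromorphically to $\mathbb C$.*

*Proof.* Let $g_j=h^{-j}\Delta_h^jf(x)$, where $\Delta_h$ is the forward difference. Then $f_k=\sum_j\binom kjh^jg_j$. This substitution is invertible for $h\ne0$, so it turns a shift relation into a nonzero polynomial relation among $h,g_0,\dots,g_m$. Divide the polynomial by the largest power of $h$ that divides it, and let $h\to0$. The result is a nonzero relation among $f,f',\dots,f^{(m)}$.

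Next, assume (1) with $m\ge2$. Choose $x_0\in I$ such that the denominator at $x=x_0$ is not identically zero in $h$. If $f$ is meromorphic for $|x-x_0|<\rho$, then the right-hand side of (1) is meromorphic for $|h|<\rho/(m-1)$. This extends $f$ to the disc of radius $\rho m/(m-1)$, and we can iterate. ∎

### 5.2 Solutions of linear differential equations

Many classical special functions satisfy a linear differential equation with polynomial coefficients. For them the three cases of Theorem 2.5 can be made explicit.

**Theorem 5.2.** *Let $f$ satisfy a nonzero homogeneous linear differential equation over $F=\mathbb C(x)$. Then $f$ has a shift relation if and only if, on some subinterval, it has the form (2) with algebraic functions $r_i$. It has a rational shift relation if and only if the $r_i$ can be chosen rational.*

We use the Galois correspondence for Picard–Vessiot extensions [19], together with the following three results. Here $\sigma$ denotes the shift of $x$ by a fixed $h\neq0$.

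**(a)** Let $E/F$ be a Picard–Vessiot extension with group $G$, and let $\rho$ be an algebraic representation of $G$. Then there is an invertible matrix $Y$ over $E$ with $g(Y)=Y\rho(g)$ for all $g\in G$ [19, Chapter 2].

**(b)** Let $A$ and $B$ be square matrices over $F$, with $B$ invertible and $B'=\sigma(A)B-BA$. Then a change of basis over $F$ turns $Y'=AY$ into a system with a constant diagonal matrix [17, Theorem 2].

**(c)** Work in a differential extension of $F$ with constants $\mathbb C$. If nonzero elements $u_j$ with $u_j'/u_j\in F$ are algebraically dependent over $F$, then a nontrivial product of integer powers of them lies in $F$. If elements $v_j$ with $v_j'\in F$ are algebraically dependent over $F$, then a nontrivial $\mathbb C$-linear combination of them lies in $F$. This is the Kolchin–Ostrowski theorem [20].

*Proof.* Suppose first that $f$ has the form (2). By Newton's forward difference formula, $q_i(x+kh)$ is an integer combination of the $q_i(x+jh)$ with $0\le j\le\deg q_i$. So all the $e^{q_i(x+kh)}$ lie in one finitely generated field. Adjoin $x$, $h$ and the coefficients of equations defining the $r_i$. Every $f_k$ is algebraic over the resulting field, and lies in it if the $r_i$ are rational. Lemma 2.3 gives both sufficiency statements.

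Now suppose that $f$ has a shift relation. We proceed in four steps.

*Step 1: the fields of shifts.* Fix a small $h>0$. Continue $f$ to a strip $0<\operatorname{Im}x<\eta$ that contains no singular point of its equation. The shift relation remains valid there, and $\sigma$ is an automorphism of the field of meromorphic functions on the strip.

Inside this field, let $E_0$ be the smallest Picard–Vessiot extension of $F$ that contains $f$. It is generated by the Galois conjugates of $f$ and their derivatives. Let $E_j$ be the compositum of $E_0,\sigma E_0,\dots,\sigma^jE_0$.

By the shift relation, there is an $m$ such that every $\sigma^jf$, $j\ge0$, is algebraic over $E=E_m$. For $j\ge m$, the field $E$ is stable under differentiation and under $\operatorname{Gal}(E_j/F)$. So the conjugates of $\sigma^jf$ and their derivatives are algebraic over $E$ as well. Hence $E_j$ is a finite extension of $E$ for every $j\ge m$. Comparing transcendence degrees, $E_{m+1}$ is also finite over $\sigma E$.

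*Step 2: the identity component $G^\circ$ of $G=\operatorname{Gal}(E/F)$ is central.* We may assume that $G^\circ$ is nontrivial. There are two surjections $\operatorname{Gal}(E_{m+1}/F)\to G$ with finite kernels, namely
$$
\pi_0(g)=g|_E,\qquad \pi_1(g)=\sigma^{-1}g\sigma|_E .
$$
Their differentials are isomorphisms. The constant matrix $T=d\pi_1\,(d\pi_0)^{-1}$ satisfies
$$
\operatorname{Ad}(\pi_1g)\,T=T\operatorname{Ad}(\pi_0g).
$$

Take $Y$ as in (a) for the adjoint representation. The matrices $A=Y'Y^{-1}$ and $B=\sigma(Y)TY^{-1}$ are fixed by $\operatorname{Gal}(E_{m+1}/F)$, so their entries lie in $F$. Differentiation gives $B'=\sigma(A)B-BA$. By (b), the extension generated by the entries of $Y$ is generated by exponentials $e^{\lambda x}$. Its Galois group, which is $\operatorname{Ad}(G)$, is therefore a torus. In particular it is connected, so $\operatorname{Ad}(G)=\operatorname{Ad}(G^\circ)$.

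Thus $G^\circ$ is abelian modulo its centre, and hence nilpotent. A connected nilpotent linear algebraic group is the product of a central torus and a unipotent group. So $\operatorname{Ad}(G)$ is unipotent as well as a torus, and must be trivial. This means that $G$ centralizes $G^\circ$.

*Step 3: reduction to first-order equations.* We now have $G^\circ\cong\mathbb G_m^s\times\mathbb G_a^t$. Let $N=[G:G^\circ]$. Since $G^\circ$ is central, $g\mapsto g^N$ is a homomorphism from $G$ onto $G^\circ$, namely the transfer.

For each character $\chi$ of $G^\circ$, (a) gives a nonzero $u_\chi\in E$ with $g(u_\chi)=\chi(g^N)u_\chi$. Put $r=u_\chi'/u_\chi\in F$. The shifts of $u_\chi$ are algebraically dependent by Step 1. By (c), a nontrivial integer combination $\sum_jn_jr(x+jh)$ is the logarithmic derivative of a rational function.

Call a pole *bad* unless it is simple and has a rational residue. Suppose that $r$ has a bad pole, and take one, $p$, with least real part. Let $j$ be the largest index with $n_j\ne0$. At $x=p-jh$, exactly one term of the combination has a bad pole, so the sum has one too. This is impossible for the logarithmic derivative of a rational function. Hence $r$ has no bad poles, and $u_\chi$ is an algebraic function times the exponential of a polynomial.

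If $t>0$, then $G$ has a surjective homomorphism $\psi$ onto $\mathbb G_a$. Applying (a) to $\left(\begin{smallmatrix}1&\psi\\0&1\end{smallmatrix}\right)$ gives $v\in E$ with $g(v)=v+\psi(g)$. Thus $v'\in F$ and $v\notin F$. By Step 1 and (c), a nontrivial combination $\sum_jc_jv'(x+jh)$ is the derivative of a rational function. The same argument with a leftmost pole shows that $v'$ has no nonzero residue. Then $v\in F$, a contradiction. So $G^\circ$ is a torus.

*Step 4: conclusion.* The function $f$ lies in a finite-dimensional representation of $G$. It is therefore a finite sum of eigenvectors $f_\chi$ of the torus $G^\circ$. Each $f_\chi^N/u_\chi$ is fixed by $G^\circ$, and hence algebraic over $F$. This gives (2) with algebraic $r_i$, first on the strip and then on a subinterval of $I$.

Finally, suppose that the shift relation is rational. Collect terms so that the $q_i$ are distinct and vanish at $0$. The $e^{q_i}$ are then linearly independent over the algebraic functions. By Proposition 5.1, $f$ is single-valued. Continuation along closed paths therefore fixes every $r_i$, so the $r_i$ are rational. ∎

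### 5.3 A comparison of special functions

Table 1 collects some consequences.

| Function | Shift relation | Size $W_n$ |
|---|---|---|
| $x^2,\ e^x,\ \cos x,\ e^{-x^2},\ \cos(x^2)$ | rational | $\Theta(\log n)$ |
| $1/x,\ 1/(1+x^2),\ \sin(x)/x$ | rational | $O(\sqrt{n\log n})$ |
| $\tan x,\ \tanh x,\ \wp(x)$ | rational | $O(n^{1-\delta})$ |
| $\sqrt x$ and every other non-rational algebraic function | yes, but none rational | between $\frac{n+1}{\log_2(n+2)}$ and $3n$ |
| $\log,\ \arctan,\ \operatorname{erf},\ \operatorname{Ai},\ J_0,\ \Gamma,\ \zeta$ | none | between $n+1$ and $3n$ |

*Table 1: The least size of an interpolating ReLU network on a generic interval.*

The first two rows follow from Propositions 2.1 and 4.1, and the fourth from Theorems 2.5 and 5.2. For the third row we use Lemma 2.3. The functions $\tan$ and $\tanh$ are quotients of sums of exponentials. For the Weierstrass function, the addition theorem places all $f_k$ in the field generated by $g_2$, $g_3$ and the values of $\wp$ and $\wp'$ at $x$ and $h$.

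For the last row, note that the functions (2) with algebraic $r_i$ are elementary and have finitely many branches. The logarithm and the arctangent have infinitely many branches, and it is classical that $\operatorname{erf}$, $\operatorname{Ai}$ and $J_0$ are not elementary. The functions $\Gamma$ and $\zeta$ satisfy no algebraic differential equation [21], so Proposition 5.1 applies to them.

## 6 Discussion and concluding remarks

### 6.1 Are recursive algorithms the only source of small networks?

For exact interpolation of analytic functions on generic intervals, they account for every function that has one. If any ReLU network beats the bound $(n+1)/\log_2(n+2)$, however it was designed, then Algorithm 1 evaluates the function on every generic grid. That algorithm has a state of fixed size, two fixed update rules and one branch per level. It depends on the grid only through $m$ samples.

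These are statements about exact real arithmetic. Our networks may have very large weights, and we make no claim about their numerical stability. Likewise, the lower bounds do not obstruct the efficient approximation of the functions in the last two rows of Table 1.

### 6.2 What remains open?

We have not determined the exact order of $W_n$ in the three middle rows of Table 1. For $1/x$ it lies between $\log n$ and $\sqrt{n\log n}$, and for $\sqrt x$ a logarithmic factor remains.

We have also listed the functions with a rational shift relation only among the solutions of linear differential equations. Elliptic functions show that the full class is larger. A complete list would be an analogue, for arithmetic progressions, of Weierstrass's description of the functions with an algebraic addition theorem.
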